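# Matching Bounds on the Minimizers of Each Size for the Submodular Line Search Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Line search in a submodular polyhedron leads to minimizing $f(S)-\delta a(S)$ over the subsets of an $n$-element set as $\delta$ varies. For a nonnegative direction $a$, the minimal minimizers are nested, so there is at most one of each size. We ask how many of each size there can be in general. We prove that at most $2^{\min(s,n-s)}$ have size $s$. This holds even for non-modular $a$, provided that $f-\delta a$ stays submodular on an interval of values of $\delta$. A single graph cut function attains all of these bounds at once. Consequently, the maximum number of breakpoints in parametric submodular minimization is exactly $3\cdot 2^{n/2}-3$ for even $n$ and $2^{(n+3)/2}-3$ for odd $n$.

We also show that if the discrete Newton's algorithm, with its standard initialization, only uses sets of size at most $s$ for its updates, then it stops within $2^{s-1}$ iterations. This bound does not depend on $n$, and it is attained with $n=2^s-1$. Finally, we show that interval submodular functions with modular $a$ have only $\Theta(n^2)$ breakpoints in the worst case.

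## 1 Introduction

We begin with the line search problem and the family of submodular functions behind it. We then pose our question and compare the answer with earlier work.

### 1.1 Lines of Submodular Functions

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$ for all $A,B\subseteq V$. We identify a vector $a\in\mathbb R^V$ with the modular function $a(S)=\sum_{e\in S}a_e$.

**Problem 1** (Submodular line search). *Given a submodular $f\ge0$ with $f(\emptyset)=0$ and a vector $a$ with a positive entry, find the largest $\delta^*$ such that $f(S)-\delta^*a(S)\ge 0$ for all $S\subseteq V$.*

Most of our results hold in a wider setting. A *line* consists of two set functions $f,a$ and an open interval $\Lambda\subseteq\mathbb R$ such that

$$k_\delta(S)=f(S)-\delta a(S)$$

is submodular for every $\delta\in\Lambda$. When $a$ is a vector, we may take $\Lambda=\mathbb R$. Another example is the cut function of a network with a source and a sink, in which every capacity is affine in $\delta$ and nonnegative on $\Lambda$.

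The *lower envelope* $h(\delta)=\min_S k_\delta(S)$ is concave and piecewise affine. Its *pieces* are the maximal open intervals in $\Lambda$ on which it is affine, and they are separated by *breakpoints*. The minimizers of $k_\delta$ are closed under union and intersection, so there is a minimal one, denoted $M(\delta)$. We call a set *exposed* if it is the only minimizer of $k_\delta$ for some $\delta\in\Lambda$.

### 1.2 Minimizers of a Given Size

If $a$ is a nonnegative vector, then the sets $M(\delta)$ form a chain, by a theorem of Topkis [10]. This underlies the linear bound on the discrete Newton's algorithm for such vectors, as well as monotone parametric maximum flow [5]. Artemova and Yu [2, Section 3.2.2] observe that any superlinear example must break this nesting, and they derive conditions on pairs of minimizers that allow it to break. Their discussion suggests measuring how badly it can break.

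**Question 2.** *How many exposed sets of the same size can a line have? In which orders can the sizes appear?*

We obtain the following answers and consequences.

- At most $2^{\min(s,n-s)}$ exposed sets have size $s$. If $a$ is a vector with $p$ positive and $q=n-p$ negative entries, the bound is $2^{\min(s,n-s,p,q)}$. For each $p$ and $q$, one instance attains it for every $s$ (Theorems 6 and 7).
- When the size of the ground set is unrestricted, a simple condition on dyadic fractions describes exactly which sequences of sizes can be exposed in order (Corollary 8).
- Summing over sizes gives the exact maximum number of breakpoints, both for all lines and for parametric minimum cut (Theorem 9).
- Suppose the discrete Newton's algorithm starts from the best ratio among sets of size at most $r$, and updates only with sets of size at most $s$, where $1\le r\le s$. Over all ground sets, its worst case is exactly $2^{s-r}$ iterations (Theorems 12 and 13).

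Bounding the number of breakpoints is posed as a problem in [2, Section 4], together with the case of non-modular $a$, and it is raised again by Gupta and Zhu [7]. For parametric minimum cut, lower bounds exponential in the number of vertices are due to Carstensen [3] and Mulmuley [8]; see [9] for a survey. Allman, Lo and McCormick [1] give exponential examples with two monotone parameters. We know of no published upper bound for general lines that improves the exponent in the trivial bound $2^n$, and of no earlier bound on the minimizers of a given size that is independent of $n$.

For the discrete Newton's algorithm, Goemans, Gupta and Jaillet [6] prove a bound of $n^2+O(n\log^2n)$ iterations, and Dadush et al. [4] prove a quadratic bound for an accelerated variant. Our bound is smaller than these when the sets involved are small.

### 1.3 Outline

Section 2 treats all the minimizers on the lower envelope. It gives the upper bound, a matching construction, and the consequences for breakpoints. Section 3 follows the same plan for the minimizers chosen by the discrete Newton's algorithm. Section 4 concerns the interval submodular functions that [2] proposes as hard instances, and Section 5 lists open problems.

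### 1.4 Acknowledgements

Several ideas here come from earlier work. The two-set case of Lemma 4 is the uncrossing argument of [10] and [2, Section 3.2.2]. Doubling the number of pieces by adding a pair of vertices is an idea from the constructions in [3, 8], and we claim no novelty for exponential growth itself. The geometric weights in Section 3.2 are modeled on the chains of ring families in [6].

## 2 Minimizers on the Lower Envelope

We first explain why ties can be ignored.

**Lemma 3.** *For any line and all sufficiently small $\varepsilon>0$, every set $M(\delta)$ with $\delta\in\Lambda$ is exposed for the line obtained by adding $\varepsilon|S|$ to $f(S)$. Moreover, the number of pieces of a line is at least its number of exposed sets and at most its number of distinct sets $M(\delta)$.*

*Proof.* Choose one value of $\delta$ for each of the finitely many sets $M(\delta)$. At that value, every other minimizer strictly contains $M(\delta)$, and every non-minimizer loses by a positive gap. This proves the first claim.

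If $S$ is a minimizer at a point of a piece, then $k_\delta(S)=h(\delta)$ on the whole piece. Hence different pieces have different minimal minimizers. An exposed set is the only minimizer on an open interval, and therefore on a whole piece. □

Thus our upper bounds on exposed sets also apply to the family of all minimal minimizers, and to the number of pieces.

### 2.1 An Upper Bound for Each Size

If $S$ minimizes $k_\delta$, then $k_\delta(S\cup T)\ge k_\delta(S)$ for every $T$. Submodularity therefore gives

$$k_\delta(S\cap T)\le k_\delta(T)\qquad\text{for all }T\subseteq V. \tag{1}$$

We apply (1) repeatedly, taking the minimizers in order.

**Lemma 4.** *Let $\delta_1<\dots<\delta_m$ lie in $\Lambda$, let $S_i$ be any minimizer of $k_{\delta_i}$, and let $D=S_1\cap\dots\cap S_m$. Then*

$$a(S_1)\le a(D)\le a(S_m)\qquad\text{and}\qquad k_{\delta_m}(D)\le k_{\delta_m}(S_1).$$

*Proof.* Let $D_i=S_1\cap\dots\cap S_i$ and $\varphi_i(\delta)=k_\delta(D_i)-k_\delta(S_1)$. The function $\varphi_i$ is affine with slope $a(S_1)-a(D_i)$. Since $S_1$ is a minimizer at $\delta_1$, we have $\varphi_i(\delta_1)\ge0$.

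We show by induction that $\varphi_i$ is nonincreasing and that $\varphi_i(\delta_i)\le0$. This is clear for $\varphi_1\equiv0$. For $i>1$, inequality (1) and the inductive hypothesis give

$$\varphi_i(\delta_i)\le\varphi_{i-1}(\delta_i)\le\varphi_{i-1}(\delta_{i-1})\le0 .$$

Since $\varphi_i(\delta_1)\ge0$ and $\delta_1<\delta_i$, the slope of $\varphi_i$ is nonpositive. This completes the induction.

Taking $i=m$ gives $a(S_1)\le a(D)$ and the last inequality of the lemma. To obtain $a(D)\le a(S_m)$, apply the same argument to the line $(f,-a,-\Lambda)$, which reverses the order of the sets. □

Lemma 4 implies that the minimizers with $a(S)>a(\emptyset)$, taken at distinct parameters, all share an element. The same is true of those with $a(S)<a(\emptyset)$. Repeating this split arranges the minimizers in a binary search tree, which we record using words.

For a word $w=w_1\cdots w_s$ with letters in $\{-1,+1\}$, define its *position* by

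$$\pi(w)=\frac12+\sum_{j=1}^s w_j2^{-j-1}.$$

The $2^s$ words of length $s$ correspond bijectively to the odd multiples of $2^{-s-1}$ in $(0,1)$. Prefixing $-1$ to $w$ gives position $\pi(w)/2$, and prefixing $+1$ gives position $(1+\pi(w))/2$.

**Lemma 5.** *Let $S_1,\dots,S_m$ be minimizers at $\delta_1<\dots<\delta_m$ with $a(S_1)<\dots<a(S_m)$, and let $C$ be contained in all of them. Then there are sets $T_i$ and words $w^{(i)}$ of length $|T_i\setminus C|$ such that*

$$C\subseteq T_i\subseteq S_i,\qquad a(T_i)=a(S_i),\qquad \pi(w^{(1)})<\dots<\pi(w^{(m)}).$$

*If $a$ is a vector, we may also require that the number of letters $+1$ in $w^{(i)}$ equal the number of elements $e\in T_i\setminus C$ with $a_e>0$.*

*Proof.* We use induction on $|V\setminus C|$. At most one index satisfies $a(S_i)=a(C)$. We give it the set $T_i=C$ and the empty word. If $C=V$, there are no other indices.

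Suppose some indices satisfy $a(S_i)>a(C)$, and let $D$ be the intersection of the corresponding sets. Then $D\supseteq C$, and $a(D)>a(C)$ by Lemma 4. Hence there is an element $u\in D\setminus C$. If $a$ is a vector, we can choose it with $a_u>0$. Apply the inductive hypothesis to these sets and $C\cup\{u\}$, and prefix $+1$ to each resulting word.

Treat the indices with $a(S_i)<a(C)$ in the same way, using the other inequality of Lemma 4 and the prefix $-1$. If $a$ is a vector, the common element can now be chosen with a negative entry.

Prefixing a letter preserves the order of positions. The three groups receive positions equal to, above, and below $1/2$, respectively, so all the positions are in the required order. □

**Theorem 6.** *Consider a line on $n$ elements.*

*(a) Suppose distinct sets $S_1,\dots,S_m$ are exposed at $\delta_1<\dots<\delta_m$. Then there are words of lengths $|S_1|,\dots,|S_m|$ with strictly increasing positions. At most $2^{\min(s,n-s)}$ exposed sets have size $s$.*

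*(b) Suppose $a$ is a vector. Partition $V$ into sets $P$ and $N$, of sizes $p$ and $q$, with $a\ge0$ on $P$ and $a\le0$ on $N$. The number of exposed sets with $i$ elements in $P$ and $j$ elements in $N$ is at most*

$$\min\left\{\binom{i+j}{i},\ \binom{n-i-j}{p-i},\ \binom pi,\ \binom qj\right\}. \tag{2}$$

*At most $2^{\min(s,n-s,p,q)}$ exposed sets have size $s$.*

*Proof.* Adding a small vector to $a$ preserves submodularity, and it keeps each exposed set exposed at a fixed value of $\delta$. By choosing this vector generically, we may assume that $a$ takes distinct values on distinct sets. In part (b), we may also assume that $a>0$ on $P$ and $a<0$ on $N$.

By Lemma 4, we now have $a(S_1)<\dots<a(S_m)$. Apply Lemma 5 with $C=\emptyset$. Since $a(T_i)=a(S_i)$ forces $T_i=S_i$, each exposed set receives its own word, whose length is the size of the set. This gives the words in (a), the bound $2^s$, and the bound $\binom{i+j}{i}$.

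The functions $S\mapsto k_\delta(V\setminus S)$ also form a line, whose exposed sets are the complements of the original ones. If $a$ is a vector, this line has direction $-a$, up to a term independent of $S$. This gives the bounds $2^{n-s}$ and $\binom{n-i-j}{p-i}$.

Finally, in the setting of (b), let $S$ be exposed before $S'$. Lemma 4 gives

$$a(S\setminus S')\le0\le a(S'\setminus S).$$

If $S$ and $S'$ agree on $N$, the first inequality forces $S\subseteq S'$. If they agree on $P$, the second forces $S'\subseteq S$. Hence an exposed set of a given size is determined by its intersection with $N$, and also by its intersection with $P$. The remaining bounds follow. □

### 2.2 A Matching Lower Bound

**Theorem 7.** *For all $p,q\ge0$, there is a line, whose direction is a vector with $p$ positive and $q$ negative entries and no zero entries, that attains every bound in Theorem 6(b) simultaneously. Its function $f$ is the sum of a modular function and the cut function of an undirected graph, with integer data of $O(p+q)$ bits. If $|p-q|\le1$, the modular function is zero.*

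The construction adds two elements $u$ and $v$ at a time. For large $\delta$, a minimizer contains $u$ but not $v$, and for very negative $\delta$ the opposite holds. In both cases the new edges merely translate the parameter of the old instance, so all of its exposed sets appear twice. Between the two copies, we expose the empty set and the whole ground set.

*Proof.* By changing the signs of $a$ and $\delta$, we may assume that $d=p-q\ge0$. Write $|a|(S)=\sum_{e\in S}|a_e|$. We maintain an instance $(V,f,a)$, a positive integer $R$, and a family $\mathcal F$ with the following properties.

1. The entries of $a$ are nonzero, and $a(V)\ge0$.
2. The function $f$ is a cut function plus a vector $b$, where $b(V)=0$ and $|b_e|\le R|a_e|$ for all $e$.
3. Every member of $\mathcal F$ is exposed at some $\delta\in(-R,R)$.

*The initial instance.* Take $V=[d]$ with no edges, $a_e=1$, $b_e=2e-d-1$, and $R=d+1$. For $0\le l\le d$, the set $[l]$ is exposed at $\delta=2l-d$. Let $\mathcal F$ consist of these $d+1$ sets. Note that $b=0$ when $d\le1$.

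*The doubling step.* Let $P$ and $N$ be the current positive and negative elements, and let $W=|a|(V)$. Form $V'=V\cup\{u,v\}$, with

$$a_u=3W+2,\qquad a_v=-(3W+1),\qquad b_u=b_v=0 .$$

Join $v$ to each $e\in P$, and $u$ to each $e\in N$, by an edge of weight $2R|a_e|$. Join $u$ to $v$ by an edge of weight $R(W+1)$. Denote the new functions by $f'$ and $k'_\delta$.

The edges at each of $u$ and $v$ have total weight at most $R(3W+1)$. Hence, for $\delta>R$, both adding $u$ to a set and deleting $v$ from it strictly decrease $k'_\delta$. Every minimizer then has the form $S\cup\{u\}$ with $S\subseteq V$. Similarly, for $\delta<-R$, every minimizer has the form $S\cup\{v\}$.

Apart from $uv$, the new edges cut by $S\cup\{u\}$ have total weight

$$2R\,a(S\cap P)+2R\,|a|(N\setminus S)=2R\,a(S)+2R\,|a|(N).$$

For $S\cup\{v\}$, the corresponding weight is $2R\,a(P)-2R\,a(S)$. Up to terms independent of $S$, we therefore have

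$$k'_\delta(S\cup\{u\})=k_{\delta-2R}(S),\qquad k'_\delta(S\cup\{v\})=k_{\delta+2R}(S).$$

So for each $S\in\mathcal F$, the set $S\cup\{v\}$ is exposed in $(-3R,-R)$ and the set $S\cup\{u\}$ is exposed in $(R,3R)$. Each copy of $\mathcal F$ keeps its original order.

Next consider $\delta=0$, where $f'(\emptyset)=f'(V')=0$. For $S\subseteq V$, property 2 gives

$$
\begin{aligned}
f'(S)&\ge b(S)+2R\,|a|(S)\ge R\,|a|(S),\\
f'(S\cup\{u,v\})&\ge -b(V\setminus S)+2R\,|a|(V\setminus S)\ge R\,|a|(V\setminus S),\\
\min\{f'(S\cup\{u\}),f'(S\cup\{v\})\}&\ge R(W+1)+b(S)\ge R .
\end{aligned}
$$

Thus $\emptyset$ and $V'$ are the only minimizers at $\delta=0$. Since $a(V')=a(V)+1>0$, the set $\emptyset$ is exposed just below $0$, and $V'$ is exposed just above $0$. Properties 1–3 now hold with $R'=3R$ and

$$\mathcal F'=\{S\cup\{v\}:S\in\mathcal F\}\ \cup\ \{\emptyset,V'\}\ \cup\ \{S\cup\{u\}:S\in\mathcal F\}. \tag{3}$$

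*Counting.* Perform $q$ doubling steps. Each step replaces $W$ by $7W+3$ and $R$ by $3R$, so all numbers have $O(p+q)$ bits. By (3), the final family satisfies

$$\sum_{S\in\mathcal F}x^{|S\cap P|}y^{|S\cap N|}=\sum_{r=0}^{q-1}(x+y)^r\left(1+x^{p-r}y^{q-r}\right)+(x+y)^q\sum_{l=0}^{p-q}x^l .$$

For $0\le i\le p$ and $0\le j\le q$, the coefficient of $x^iy^j$ is

$$\binom{i+j}{i}\ \text{ if } i+j<q,\qquad \binom qj\ \text{ if } q\le i+j\le p,\qquad \binom{n-i-j}{p-i}\ \text{ if } i+j>p.$$

Each of these is one of the upper bounds in (2), so (2) is attained. Setting $x=y$ shows that exactly $2^{\min(s,n-s,q)}$ members have size $s$. □

### 2.3 Necessary and Sufficient Conditions

We can now answer the second half of Question 2.

**Corollary 8.** *Let $s_1,\dots,s_m$ be nonnegative integers. There is a line, on some ground set, with distinct sets of sizes $s_1,\dots,s_m$ exposed at increasing parameters if and only if there are odd integers $r_1,\dots,r_m$ such that*

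$$0<\frac{r_1}{2^{s_1+1}}<\dots<\frac{r_m}{2^{s_m+1}}<1 .$$

*The line may have other exposed sets as well.*

*Proof.* Necessity is Theorem 6(a). For sufficiency, use Theorem 7 with $p=q=\max_i s_i$. In (3), label $\emptyset$ by the empty word. Label $S\cup\{v\}$ and $S\cup\{u\}$ by prefixing $-1$ and $+1$, respectively, to the label of $S$ whenever $S$ has one.

By induction on $q$, every word of length at most $q$ labels an exposed set whose size is that length. These sets are exposed in the order of their positions. □

For example, the sizes $1,2,2,1$ can appear in this order, but $1,2,2,2,1$ and $1,1,0$ cannot.

### 2.4 The Number of Breakpoints

Define

$$B(n)=\sum_{s=0}^n2^{\min(s,n-s)}=\begin{cases}3\cdot2^{n/2}-2&\text{if $n$ is even},\\ 2^{(n+3)/2}-2&\text{if $n$ is odd}.\end{cases}$$

**Theorem 9.** *The maximum number of breakpoints of a line on $n$ elements is $B(n)-1$. The same maximum holds for the minimum cut value in networks that have $n$ vertices besides the source and sink, and whose capacities are affine in $\delta$ and nonnegative on $\Lambda$.*

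*Among lines whose direction is a vector with $p$ positive and $q=n-p$ negative entries, the maximum is*

$$(|p-q|+3)\,2^{\min(p,q)}-3 .$$

*Proof.* Sum the bounds of Theorems 6 and 7 over $s$, and use Lemma 3. The number of pieces is $B(n)$ when $|p-q|\le1$.

Networks give lines, so the upper bound applies to them. For the lower bound, take the graph of Theorem 7 with $|p-q|\le1$, and let $\Lambda=(-R,R)$. Join the source to each $e$ with capacity $L+\delta a_e$, and join each $e$ to the sink with capacity $L$, where $L=R\max_e|a_e|$. The cut whose source side contains exactly the elements of $S$ has value $k_\delta(S)+nL+\delta a(V)$. The additional affine term does not change the breakpoints. □

The discrete Newton's algorithm only examines the envelope at parameters $\delta\ge\delta^*$. This part can also be counted exactly.

**Corollary 10.** *In Problem 1, the maximum number of pieces of $h$ on $(\delta^*,\infty)$ is $B(n-1)$.*

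*Proof.* For $\delta>\delta^*\ge0$, we have $h(\delta)<0$, so every minimizer satisfies $a(S)>0$. Choose one point in each piece. By Lemma 4, the minimal minimizers at these points share an element $u$. Deleting $u$ gives distinct minimal minimizers of the line $S\mapsto k_\delta(S\cup\{u\})$ on $V\setminus\{u\}$. There are at most $B(n-1)$ of these.

Conversely, take the instance $(V,f,a)$ of Theorem 7 on $n-1$ elements with $|p-q|\le1$, so that $f$ is a cut function. Let $W=|a|(V)$, and add an element $z$ with $a_z=2W+2$. For $S\subseteq V$, define

$$f'(S)=f(S)+2R\,a(S)+2RW|S|,\qquad f'(S\cup\{z\})=f(S)+2R\,a(S)+2RW .$$

This function is nonnegative and vanishes at $\emptyset$. It is submodular, since it differs from $f$ by a modular function plus the cut function of arcs directed into $z$.

For $\delta>R$, adding $z$ to any set strictly decreases $k'_\delta$. Hence $\delta^*\le R$, and every minimizer for $\delta>R$ contains $z$. Up to a term independent of $S$, we have $k'_\delta(S\cup\{z\})=k_{\delta-2R}(S)$. Thus $B(n-1)$ sets are exposed in $(R,3R)$. □

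**Remark 11.** The bound of $B(n)$ pieces holds for lines of submodular functions on any finite lattice whose chains have length at most $n$. Lemma 4 is unchanged, with meets in place of intersections. In Lemma 5, replace $C\cup\{u\}$ by an element that covers $C$ and lies below $D$. One minimizer from each piece then receives a distinct word, no longer than the minimizer's height. Thus at most $2^{\lfloor n/2\rfloor+1}-1$ of these minimizers have height at most $\lfloor n/2\rfloor$. The others have height at most $\lceil n/2\rceil-1$ in the dual lattice, so they number at most $2^{\lceil n/2\rceil}-1$. These two bounds sum to $B(n)$.

## 3 Minimizers in the Discrete Newton's Algorithm

We return to Problem 1. The algorithm starts from some $\delta_1\ge\delta^*$. In iteration $i$, it chooses any minimizer $S_i$ of $k_{\delta_i}$. It stops if $k_{\delta_i}(S_i)=0$, and otherwise sets $\delta_{i+1}=f(S_i)/a(S_i)$. If it stops in iteration $t$, we call $S_1,\dots,S_{t-1}$ its *update sets*. We use the standard facts [6] that

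$$\delta_1>\dots>\delta_t=\delta^*\ge0\qquad\text{and}\qquad a(S_1)>\dots>a(S_{t-1})>0. \tag{4}$$

For $r\ge1$, the *initialization of order $r$* is

$$\delta_1=\min\{f(T)/a(T): |T|\le r,\ a(T)>0\}.$$

Order $1$ is the standard initialization of [2, 6]. By an initialization of order $0$, we mean any $\delta_1\ge\delta^*$. In every case, $k_{\delta_1}(T)\ge0$ whenever $|T|\le r$.

### 3.1 An Upper Bound Independent of $n$

**Theorem 12.** *Let $0\le r\le s$. With an initialization of order $r$ and any choice of minimizers, at most $2^{s-r}-1$ update sets have size at most $s$. In particular, if all update sets have size at most $s$, then $t\le2^{s-r}$.*

*Proof.* Assume $t\ge2$, and let $C$ be the intersection of all the update sets. Apply Lemma 4 to these sets in reverse order. Together with (4), it gives

$$k_{\delta_1}(C)\le k_{\delta_1}(S_{t-1})\le k_{\delta_{t-1}}(S_{t-1})<0 .$$

Hence $|C|\ge r+1$. By (4), Lemma 5 also applies to the update sets in reverse order, with this set $C$. It assigns them distinct words. A set of size at most $s$ receives a word of length at most $s-r-1$, and there are $2^{s-r}-1$ such words. □

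### 3.2 A Matching Lower Bound

**Theorem 13.** *For each $s\ge1$, there is an instance of Problem 1 on $2^s-1$ elements with the following property. For every $0\le r\le s$, with a suitable $\delta_1$ when $r=0$, the initialization of order $r$ leads to exactly $2^{s-r}$ iterations. All the update sets are unique minimizers and have size at most $s$.*

We turn the search tree of Lemma 5 into the ground set. The update sets will be its paths from the root, taken from right to left.

Let $m=2^s-1$ and $V=[m]$, and let $\nu(j)$ be the largest power of $2$ dividing $j$. Arrange $V$ as a binary search tree with root $2^{s-1}$. An even node $j$ has left child $j-\nu(j)/2$ and right child $j+\nu(j)/2$. The odd nodes are leaves.

Set $a_j=j$ at the root, and $a_j=j-\operatorname{parent}(j)$ elsewhere. Thus $a_j=-\nu(j)$ at a left child and $a_j=\nu(j)$ at a right child. The path $A_j$ from the root to $j$ satisfies $a(A_j)=j$ and $|A_j|\le s$. Every set $T$ satisfies $a(T)\le m^2$.

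We penalize a set $T$ for breaking the following rules.

- *Rule $j$, for odd $j$:* the node $j$ is not in $T$.
- *Rule $j$, for even $j$:* if $j$ is in $T$, then so is its left child.
- *The parent rules:* if a non-root node is in $T$, then so is its parent.

Let $K=4(m+1)^2$. Breaking rule $j$ costs $K^j$, and breaking each parent rule costs $K^{m+2}$. Let $f(T)$ be the total cost. Each penalty is modular or is the cut function of one arc, so $f$ is submodular and nonnegative, with $f(\emptyset)=0$.

The path $A_j$ breaks rule $j$. The only other rules it breaks belong to nodes at which it turns right, and these nodes are smaller than $j$. Hence

$$K^j\le f(A_j)\le K^j+2K^{j-1}. \tag{5}$$

**Lemma 14.** *Suppose $T$ obeys the parent rules and every rule numbered above $j$, where $j\in[m]$. If $T\ne A_j$, then $a(T)\le j-1$.*

*Proof.* For $y\in T$, the part of $T$ in the subtree of $y$ has weight at most $a_y+\nu(y)-1$. This follows by induction from the leaves: at an even node $y$, the left subtree contributes at most $0$ and the right subtree at most $\nu(y)-1$. In particular, any nonempty part of $T$ in the subtree of a left child has negative weight.

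Next, $T$ avoids every subtree whose nodes all exceed $j$. Otherwise, the rules would let us follow left children within $T$ to a leaf above $j$, and that leaf would break its own rule. So $T$ avoids all the subtrees hanging to the right of $A_j$.

If $T$ is empty, we are done. Otherwise, $T\cap A_j=A_i$ for some node $i$ on $A_j$. We have $i\le j$, because for $i>j$, rule $i$ would put the next node of $A_j$ into $T$. The rest of $T$ lies in subtrees hanging to the left of $A_j$. Therefore $a(T)\le i\le j$, and $a(T)=j$ only if $T=A_j$. The weights are integers, so the lemma follows. □

*Proof of Theorem 13.* Let $\lambda_j=f(A_j)/j$ for $j\in[m]$, and let $\lambda_{m+1}=K^{m+1}/(m+1)$.

We claim that for $j\in[m]$, the path $A_j$ is the unique minimizer at $\delta=\lambda_{j+1}$, with a negative value. By (5) and the choice of $K$,

$$4K^j<\delta\le K^{j+1},\qquad (j+1)\delta\le K^{j+1}+2K^j,\qquad k_\delta(A_j)\le2K^j-j\delta<-2K^j .$$

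Every set $T\ne A_j$ falls into one of three cases.

1. $T$ breaks a parent rule or a rule above $j+1$. Then $k_\delta(T)\ge K^{j+2}-m^2K^{j+1}>0$.
2. $T$ breaks no parent rule, and its highest broken rule is $j+1$. Lemma 14 gives $a(T)\le j+1$, so $k_\delta(T)\ge K^{j+1}-(j+1)\delta\ge-2K^j$.
3. $T$ breaks no parent rule and no rule above $j$. Lemma 14 gives $k_\delta(T)\ge-(j-1)\delta>2K^j-j\delta$.

In each case $k_\delta(T)>k_\delta(A_j)$, which proves the claim.

Now consider $\delta=\lambda_1=K$, where $k_\delta(A_1)=0$. By Lemma 14, every other set has either $a(T)\le0$ or $f(T)\ge K^2$. In both cases $k_\delta(T)\ge0$, so the algorithm stops at $\lambda_1$. Starting from $\lambda_j$, it therefore takes exactly $j$ iterations. For $r=0$, we start from $\lambda_{m+1}$.

For $r\ge1$, let $j=2^{s-r}$. The set $A_j$ is the leftmost path with $r$ nodes, and its ratio is $\lambda_j=K^j/j$. Consider any $T$ with $|T|\le r$ and $a(T)>0$. If $T$ obeys the parent rules and all rules above $j$, then it contains $A_j$, and hence equals $A_j$. Otherwise, its ratio is at least $K^{j+1}/m^2>\lambda_j$. So the initialization of order $r$ is $\lambda_j$, and the algorithm takes $2^{s-r}$ iterations. □

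## 4 Interval Submodular Functions

Let $V=[n]$. Following [6, 2], an *interval submodular function* is a submodular function $g$ such that $g(S)$ is the sum of $g(I)$ over the maximal intervals $I$ of consecutive integers in $S$. This class is proposed in [2] as a source of hard instances. Its envelopes turn out to be much simpler than those of Theorem 9.

**Theorem 15.** *If $g$ is an interval submodular function and $a$ is a vector, then the lower envelope of $g-\delta a$ has at most $n^2$ breakpoints on $\mathbb R$. For every $n\ge1$, some such pair with $g\ge0$ has at least $\lfloor n^2/4\rfloor+n$ breakpoints.*

*Proof.* For each nonempty interval $I$, define

$$J(I)=\{\delta: k_\delta(I)<k_\delta(T)\text{ for all }T\subsetneq I\}.$$

This is an open interval of $\mathbb R$, possibly empty. It has at most two finite endpoints, and at most one if $|I|=1$.

If $\delta\in J(I)$, then $I\subseteq M(\delta)$, by (1) with $S=M(\delta)$ and $T=I$. Conversely, let $I$ be a maximal interval of $M(\delta)$. Replacing $I$ by some $T\subsetneq I$ changes the value of $M(\delta)$ by $k_\delta(T)-k_\delta(I)$. This change is positive by the minimality of $M(\delta)$, so $\delta\in J(I)$. Therefore

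$$M(\delta)=\bigcup\{I:\delta\in J(I)\}.$$

Every breakpoint must be an endpoint of some $J(I)$, so there are at most $2\binom n2+n=n^2$ breakpoints.

For the lower bound, let $p=\lceil n/2\rceil$, $q=\lfloor n/2\rfloor$ and $c=q+1$. Set $a_e=c$ for $e\le p$, and $a_e=-1$ for $e>p$. Given $S$, choose $\alpha\in\{0,\dots,p\}$ and $\beta\in\{0,\dots,q\}$ as large as possible with $[p-\alpha+1,p]\subseteq S$ and $[p+1,p+\beta]\subseteq S$. For a large constant $L$, define

$$g(S)=(c\alpha-\beta)^2+L(|S|-\alpha-\beta)\ge 0 .$$

Let $\chi_I(S)$ be the indicator of $I\subseteq S$. For a nonempty interval $I$, this function is supermodular and additive over maximal intervals. Expanding the square gives

$$g=L|S|-\sum_{i=1}^p\bigl(L-c^2(2i-1)\bigr)\chi_{[p-i+1,p]}-\sum_{j=1}^q(L-2j+1)\chi_{[p+1,p+j]}-2c\sum_{i=1}^p\sum_{j=1}^q\chi_{[p-i+1,p+j]} .$$

So $g$ is an interval submodular function when $L$ is large. At $\delta=2\tau$, we have

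$$k_\delta(S)=(c\alpha-\beta-\tau)^2-\tau^2+\sum_{e\in S\setminus[p-\alpha+1,\,p+\beta]}(L-2\tau a_e).$$

The $(p+1)(q+1)$ possible values of $c\alpha-\beta$ are distinct. For large $L$, taking $\tau$ to be each of these values in turn exposes the corresponding set $[p-\alpha+1,p+\beta]$. This gives at least $(p+1)(q+1)-1=\lfloor n^2/4\rfloor+n$ breakpoints. □

## 5 Future Directions

Corollary 8 allows an arbitrarily large ground set. For fixed $n$, its condition must hold both for the sizes $s_i$ and for the complementary sizes $n-s_i$. It would be interesting to describe exactly which sequences occur for fixed $n$, or to characterize the sequences of sets themselves.

The instance of Theorem 13 has $2^s-1$ elements. For $r\le1$, the quadratic bound of [6] only shows that $\Omega(2^{s/2})$ elements are necessary. We do not know the smallest ground set on which Theorem 12 is tight.

Finally, Theorem 15 leaves the leading constant for interval submodular functions between $1/4$ and $1$. Its upper bound counts two events for each interval. Determining the constant would require understanding how many of these events can be visible on the same envelope.
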